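# Undecidability of the Raising Depth of Exact Nash Equilibria in Generalized Limit Poker

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the exact solution of two-player limit poker depends on the cap $R$ on the number of raises. In experiments, the sequence-form double-oracle algorithm needs a shrinking fraction of the game as $R$ grows. We ask whether one can tell from the cards that the solution eventually stops growing. The betting rules are standard, with one bet size, and the hand ranking is part of the input. We treat two classes: two betting rounds with an arbitrary joint distribution of the cards, and three betting rounds with independent uniform cards. For each class we prove that (1) equilibrium raising can simulate any counter machine, so it is undecidable whether the cap ever stops affecting the value; (2) it is undecidable whether the limit of the values is positive, and this limit can be transcendental; and (3) no computable function of the deck bounds the number of double-oracle iterations uniformly in $R$, even on decks that have a finite solution. The results concern exact solutions and specially constructed decks.

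**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**Keywords:** extensive-form games, poker, double oracle, undecidability

## 1. INTRODUCTION

Finite zero-sum extensive-form games with perfect recall can be solved by the sequence-form linear program [5]. The double-oracle algorithm of Bošanský et al. [2] avoids building this program in full: it grows a restricted game and follows a default strategy outside it. Their poker experiments show a striking pattern. As the number of allowed raises goes from one to four, the first player's restricted set falls from 67% to 3% of his sequences, and his support has sizes 492, 871, 717 and 735 [2, Table 3]. The game keeps growing, but its solution appears to level off.

Other evidence points the same way. In three-card poker, allowing raises does not change the value [8]. Zhang and Sandholm [13] solved Leduc poker with up to 13 ranks and no cap exactly, and never had to look beyond 12 consecutive raises. This suggests a question: *can we determine from the cards whether the solution levels off, and at which cap?*

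We prove that no algorithm can do so. The closest lower bounds that we know are quantitative. Small equilibrium certificates are NP-hard to approximate and can take exponential time to find in a black-box game [13]. The normal-form double-oracle algorithm can need exponentially many iterations [14]. Undecidability is known for partially observable planning [6], for equilibria of multi-player games on graphs [11], and for Magic: The Gathering [3]. Those reductions have a state that can be updated during play. In poker the private hands never change and the betting tree is fixed, so we store the computation in the players' beliefs.

Several ingredients are borrowed. Piecewise-linear maps are known to simulate machines [10]. Unbounded cycles of alternating partial revelation appear in long cheap talk [1], and a betting round resembles a stopping game with asymmetric information [4]. We also use exact penalties [12] and a cancellation of rankings in the style of McGarvey [7].

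Our contributions, for both classes above, are (1) decks on which every equilibrium follows the run of a given counter machine (Theorem 4.5), (2) undecidability of the sign of the limit value (Theorem 4.6), and (3) a lower bound for the algorithm of [2] that holds for every default strategy and tie-breaking rule (Theorem 5.1).

## 2. TECHNICAL BACKGROUND

### 2.1 Limit Poker

A *deck* $D$ consists of finite sets of hands $H_1,H_2$, a finite set of public cards for each round after the first, a rational joint distribution of hands and cards, and an integer rank for each hand given the public cards.

Each player antes one chip and sees his own hand. One public card is revealed between consecutive betting rounds. Player 1 opens every round, and the usual actions check, bet, call, raise and fold are available. Every bet or raise is one chip. We count raises as bets and allow at most $R\ge2$ bets per round. At the showdown the higher rank wins, and equal ranks split the pot. The *stake* of a player is the amount he has put in.

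We write $G_R(D)$ for this game, $v_R(D)$ for its value to player 1, and $v_\infty(D)=\lim_R v_R(D)$ when the limit exists. Our two classes are:

- **Correlated decks:** two rounds, with any joint distribution.
- **Independent decks:** three rounds, with the two hands and the two public cards independent and uniform on their respective sets.

The *depth* of $D$ is the least $K\ge2$ such that some pair of strategies that never make the $(K+1)$-st bet of a round is an equilibrium of $G_R(D)$ for all $R\ge K$. It is infinite if there is no such $K$. A strategy of this kind guarantees the same payoff for all $R\ge K+1$. Hence "depth at most $K$" can be tested by linear programming in $G_{K+1}(D)$, and finite depth is a recursively enumerable property.

### 2.2 Games without Folding

A *table* is a function $W:H_1\times H_2\times C\to\mathbb Q$. The game $\Gamma_R(W)$ has two rounds, public card $c\in C$, and no folding. Player 1 receives

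$$\Gamma(\sigma,\tau)=\sum_{i,j,c}W(i,j,c)\;\mathbb E_{\sigma,\tau}[\text{final stake}\mid i,j,c].$$

Its value is $\mathrm{val}_R(W)$, and $\Sigma W$ is the sum of all entries. A table is *ranked* if there are ranks such that each nonzero $W(i,j,c)$ has the sign of the rank of $i$ minus the rank of $j$ on card $c$. The union $W\oplus W'$ uses disjoint hands and cards, with zeros elsewhere. Its value is the sum of the two values.

Throughout, $|\cdot|$ is the $\ell_1$ norm, $x^+=\max(x,0)$, and vector inequalities are coordinatewise.

## 3. SIMULATION METHOD

We first encode a machine as a convex piecewise-linear map. We then specify first-round payoffs under which the players iterate this map. Section 4 shows that cards can produce these payoffs.

### 3.1 Counter Machines

A counter machine has finitely many nonnegative integer counters $\nu_k$. An instruction either increments a counter, or tests a counter for zero and decrements it if it is positive, or halts. Halting is undecidable, even for one fixed program with its input in the counters [9]. We assume that the machine has one halting instruction, clears its counters before reaching it, and executes at least two other instructions.

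A configuration $w$ contains the counters, an indicator $p_\alpha$ for each instruction $\alpha$, and two bits $b_\alpha,e_\alpha$ for each test $\alpha$, initially zero. If $\alpha$ tests counter $k(\alpha)$, the update is

$$b'_\alpha=p_\alpha,\qquad e'_\alpha=(p_\alpha-\nu_{k(\alpha)})^+,\qquad \nu'_k=\Big(\nu_k+\sum_{\alpha\text{ increments }k}p_\alpha-\sum_{\alpha\text{ tests }k}p_\alpha\Big)^+ .$$

The new indicator $p'_\beta$ is the sum of $p_\alpha$ over increments leading to $\beta$, of $e_\alpha$ over tests whose zero branch is $\beta$, and of $b_\alpha-e_\alpha$ over tests whose other branch is $\beta$. An increment thus takes one update and a test takes two. Along the run, $w'_k=\lambda_k(w)^+$ for linear forms $\lambda_k$ that do not involve $p_{\rm halt}$.

Put $z=(a,a+w_1,a+w_2,\dots)$ with $a=1$, so that $a$ and $w$ are linear functions of $z$. With $\lambda_0=0$, let $L_k$ be the list of the two linear forms $a-p_{\rm halt}$ and $a-p_{\rm halt}+\lambda_k(w)$. Define

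$$F(z)_k=\max\Big(0,\ \max_{\ell\in L_k}\ell(z)\Big).$$

The orbit $z_{n+1}=F(z_n)$ follows the run up to the halting configuration $z_N$ and is zero afterwards. We set $N=\infty$ if the machine does not halt. For $n\le N$ the entries of $z_n$ are positive integers. They grow by at most one per update, so $z_{n+1}\le2z_n$.

Choose an integer $A\ge2$ with $\sum_k\sum_{\ell\in L_k}|\ell(z)|\le A|z|$ for all $z$. Set

$$q=\frac1{30A^2},\qquad\theta=qA,\qquad u_{2n}=u_{2n+1}=q^nz_n,\qquad\mu_t=|u_t|,\qquad T=2N+1.$$

Since $F$ is positively homogeneous,

$$u_{t+2}=qF(u_t)\le\theta u_t\quad(t\ge0),\qquad u_0,u_1,u_2,u_3>0.\tag{1}$$

Section 3.2 and Lemmas 4.1–4.3 use only (1), so they also apply to the shifted sequence $u'_t=u_{t+1}$.

### 3.2 First-round Payoffs

The hands form four blocks $B_0,\dots,B_3$, indexed modulo 4. Each block has one hand per coordinate of $z$. Player 1 holds the odd blocks and player 2 the even ones. For $s=0,\dots,3$, the hands of $B_s$ have *prior weights* $u_s$.

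A *range* $r$ lists, for each hand of a player, its prior weight times the probability that it takes a given sequence of actions. We write $r^s$ for the part in $B_s$. For a range $r$ and an opposing range $r'$, with $s$ running over the two blocks of $r$, define

$$\langle r,r'\rangle=\sum_s|r^s|\big(|r'^{\,s-1}|-|r'^{\,s+1}|\big),$$

$$V_s(r)=\sum_k\sum_{\ell\in L_k}\big(q\ell(r^s)-r^{s+2}_k\big)^+,\qquad P(r,r')=2\sum_sV_s(r)\,|r'^{\,s-1}|.$$

The form $\langle\cdot,\cdot\rangle$ is antisymmetric and says that each block beats the preceding one. We call $P$ the *penalty*. Fix also a rational bilinear form $Z$ with coefficients in $[-1/8,1/8]$; it is zero except in Theorem 4.6.

If the first round ends at stake $S$ with ranges $x,y$, we want player 1 to receive

$$S\big(\langle x,y\rangle+Z(x,y)\big)-P(x,y)+P(y,x).\tag{2}$$

Let $U$ be the sum of (2) over all endings of the first round.

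The *main line* is the sequence in which player 1 bets, player 2 raises, and so on. Let $r_t$ be the range that makes its $t$-th bet, where $r_{-1},r_0$ are the priors and $r_t=0$ for $t>R$. The range that declines to make this bet is $d_t=r_{t-2}-r_t\ge0$. Suppose that player 1 never checks, or that player 2 always answers a check with a check. Counting the stake one bet at a time gives

$$U=\text{const}+\sum_{t=1}^{R+1}(-1)^{t+1}\Big[\langle r_t,r_{t-1}\rangle-P(d_t,r_{t-1})+P(r_{t-1},d_t)\Big]+\sum_{t\ge1\text{ odd}}Z(r_t,r_{t-1}+r_{t+1}),\tag{3}$$

where the constant comes from the ante.

The intended play is

$$r^*_t=(u_t\text{ on }B_t,\ \ u_{t+2}\text{ on }B_{t+2})\qquad(0\le t\le R),$$

with $r^*_{-1}=r^*_1$, and with player 2 answering a check by a check. It is feasible by (1).

The idea is as follows. At bet $t$ the opponent holds mostly $B_{t-1}$, so the mover raises with all of his remaining $B_t$. Raising with $B_{t+2}$ costs about one chip per unit. Including less than $qF(u_t)$ of it costs about two chips per missing unit in penalties. The mover therefore includes exactly $qF(u_t)$, and this becomes the input to his next move.

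## 4. THEORETICAL ANALYSIS

We first show that deviations from $r^*$ are costly. We then realize (2) by a second betting round, restore folding, and prove the main theorems.

**LEMMA 4.1.** *Suppose one player follows $r^*$ and the other uses any first-round plan, with ranges $r_t$. Let $\delta_t=|r_t-r^*_t|$ and $\Delta=\sum_t\mu_{t-1}\delta_t$, summed over the deviator's indices $1\le t\le R$. The deviation lowers his payoff in the game $U$ by at least $\Delta/4$.*

PROOF. Formula (3) applies. Put $\delta_t=0$ outside $1\le t\le R$. We use four facts:

- $V_s$ is $A$-Lipschitz.
- $V_s(r)\le\theta|r^s|$ for every range $r$.
- Both functions $V_s$ of a player vanish on each of his ranges $r^*_t$, because $qF(u_t)=u_{t+2}$ and $qF(u_{t+2})\le u_t$.
- $V_t(d^*_t)=0$, because $d^*_t$ is zero on $B_t$ for $t\le R$, and $d^*_{R+1}=r^*_{R-1}$.

We bound the deviator's gain term by term.

*Stakes.* His range $r_t$ earns $\langle r_t,r^*_{t-1}\rangle+\langle r_t,r^*_{t+1}\rangle$. The first summand equals $(\mu_{t-1}-\mu_{t+1})(|r_t^t|-|r_t^{t+2}|)$, and $|r^*_{t+1}|\le2\theta\mu_{t-1}$. So he gains at most $\mu_{t-1}Q_t+3\theta\mu_{t-1}\delta_t$, where

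$$Q_t=(|r^t_t|-\mu_t)-(|r^{t+2}_t|-\mu_{t+2}).$$

The terms with $Z$ add at most $\frac18(1+\theta)^2\Delta\le\Delta/4$ in total.

*The deviator declines bet $t\le R+1$.* The opponent's penalty $P(r^*_{t-1},d_t)$ is zero. His own is $2V_t(d_t)\mu_{t-1}+2V_{t+2}(d_t)\mu_{t+1}$. Its first part is zero without the deviation, so it cannot fall. Its second part changes by at most $2A\mu_{t+1}(\delta_{t-2}+\delta_t)$. The total gain is at most $4A\theta\Delta$.

*The opponent declines bet $t+1$.* Write $d=d^*_{t+1}$. Then $(1-\theta)\mu_{t-1}\le|d^{t-1}|\le\mu_{t-1}$ and $|d^{t+1}|\le\theta\mu_{t-1}$. The deviator's penalty $P(r_t,d)$ rises from zero to at least

$$2(1-\theta)\mu_{t-1}V_t(r_t)\ \ge\ 2\mu_{t-1}V_t(r_t)-2A\theta\mu_{t-1}\delta_t .$$

The opponent's penalty $P(d,r_t)$ is linear in $r_t$ and changes by at most $2\theta\mu_{t-1}\delta_t$.

*The main term.* The identity $x=-|x|+2x^+$, applied to each coordinate, gives

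$$Q_t=-\delta_t+2\sum_k(r^t_{t,k}-u_{t,k})^++2\sum_k(u_{t+2,k}-r^{t+2}_{t,k})^+ .$$

The first sum is at most $\delta_{t-2}$, since $r_t\le r_{t-2}$ and $r^*_{t-2}$ equals $u_t$ on $B_t$. If a term of the second sum is positive, then $u_{t+2,k}=q\ell(u_t)$ for some $\ell\in L_k$. That term is then at most $(q\ell(r^t_t)-r^{t+2}_{t,k})^++q|\ell(r_t^t-u_t)|$. Hence the second sum is at most $V_t(r_t)+\theta\delta_t$, and

$$Q_t-2V_t(r_t)\le-\delta_t+2\delta_{t-2}+2\theta\delta_t .$$

Finally, $\sum_t\mu_{t-1}\delta_{t-2}\le\theta\Delta$. Adding all the bounds, the gain is at most $\big(-1+\frac14+(9+6A)\theta\big)\Delta\le-\Delta/4$. □

**LEMMA 4.2.** *One can compute a ranked table $W$ on these hands with the following property. For every $R\ge2$ and every ending of the first round, the value of the rest of $\Gamma_R(W)$ is (2) plus a bilinear form in $x,y$ that does not depend on $R$ or on the ending. Both players can secure this value without making the third bet of the second round.*

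PROOF. We list the entries of $W$ divided by the prior weights of the two hands. The chips already staked contribute $S$ times a bilinear form on each card, so it remains to value the *extra* chips of the second round. For a linear form $\varphi$, write $\varphi=\varphi_+-\varphi_-$ for its split into positive and negative coefficients.

*Penalties of player 1.* Each summand of $P(x,y)$ has the form $\varphi(x)^+m(y)$, where $m$ has nonnegative coefficients. Add a card with entries $(\varphi_-(i)-2\varphi_+(i))\,m(j)$. Give player 2 rank 0, and give hand $i$ the sign of the first factor as its rank. Player 1 then has winners of weight $g=\varphi_-(x)$ and losers of weight $f=2\varphi_+(x)$. We claim that the extra chips are worth

$$m(y)\min(g-f/2,\ 2g-f)=-m(y)\varphi(x)-m(y)\varphi(x)^+ .$$

Player 2 can call everything, and bet after a check with probability $\beta\in\{\frac12,1\}$. A winner then gains at most $2\beta$ and a loser loses at least $\beta$, which gives the upper bound. Player 1 can check and call with losers, check and raise with winners of weight $g'=\min(g,f/2)$, and bet the other winners, calling any further raise. This secures $m(y)\big(g-g'+\min(0,2g'-f)\big)$, which is the claimed value.

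*Penalties of player 2.* For a summand $\varphi(y)^+m(x)$ of $P(y,x)$, add a card with entries $m(i)\varphi(j)$, ranked in the same way with the roles exchanged. Player 2 has winners of weight $g=\varphi_-(y)$ and losers of weight $f=\varphi_+(y)$. Per unit of $m(x)$, player 1 holds him to $g$ by checking and calling, and to $2g-f$ by betting and calling. Player 2 secures the smaller amount by betting or raising once with winners, and otherwise checking or calling. He therefore gains

$$m(x)\min(g,\ 2g-f)=m(x)\varphi_-(y)-m(x)\varphi(y)^+ .$$

*Stakes.* Add one card with nonnegative entries and one with nonpositive entries, chosen so that the sum over all cards is the matrix of $\langle x,y\rangle+Z(x,y)$. On these two cards the winner is known and gains exactly one extra chip, which is a bilinear contribution. □

For a fixed pair of hands, the probabilities of the endings sum to one. The extra bilinear form therefore adds only a computable rational constant to $U$.

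**LEMMA 4.3.** *Up to a computable rational constant independent of $R$, $\mathrm{val}_R(W)$ equals $U$ at $r^*$. Each player has an optimal strategy that follows $r^*$ and never makes the third bet of the second round. Every optimal strategy has $r_t=r^*_t$ at each of its indices $t\le R$ with $\mu_{t-1}>0$.*

PROOF. Absorb the constant into $U$, and let $U^*$ be its value at $r^*$. Let $Y$ be the polytope of realization plans of player 2 that follow $r^*$ and avoid the third bet of the second round. By Lemmas 4.1 and 4.2, every plan of player 1 is held to $U^*$ by some member of $Y$. By the minimax theorem, one member of $Y$ does this against all plans. The same argument applies to player 1, so the value is $U^*$.

Against any strategy, the opponent can follow $r^*$ and then play each second round optimally. By Lemma 4.1 he improves on the value by at least $\Delta/4$. An optimal strategy thus has $\Delta=0$. □

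**LEMMA 4.4.** *Let $W$ be a nonzero ranked table with $|H_1|=|H_2|$. For either class one can compute a deck $D$ and a rational $\kappa>0$ such that*

$$v_R(D)=\kappa\big(\mathrm{val}_R(W)+\chi\,\Sigma W\big)\qquad(R\ge2),$$

*where $\chi=0$ for correlated decks and $\chi=1$ for independent decks. Optimal strategies of $\Gamma_R(W)$ extend to optimal strategies of $G_R(D)$ that make no later bets in the first two rounds, and only the first bet in a third round. Conversely, every optimal strategy of $G_R(D)$ induces an optimal strategy of $\Gamma_R(W)$ with the same first-round betting probabilities on the original hands. For independent decks each hand is duplicated, and these probabilities are averaged over its two copies.*

PROOF. To *call down* is to check or call until the end. For a strategy $\sigma$ in $G_R(D)$, let $\sigma'$ be the strategy in $\Gamma_R(W)$ obtained by replacing its folds in the first two rounds by calling down. We extend each strategy $\tau$ of $\Gamma_R(W)$ to a strategy $\tau^\circ$ such that

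$$\text{payoff}(\sigma,\tau^\circ)\le\kappa\big(\Gamma(\sigma',\tau)+\chi\,\Sigma W\big)\quad\text{for all }\sigma.\tag{4}$$

The construction also gives the mirror inequality with the players exchanged. Together they imply the lemma: an optimal $\tau$ gives the value and the extension, and an optimal $\sigma$ gives the converse.

*Correlated decks.* Deal $(i,j,c)$ with weight $|W(i,j,c)|$, using the ranks of $W$. For each hand of either player, give the opponent a new *marked* hand that has the same rank on every card. Deal each such pair together with each card with weight $3|H_1|\max|W|$. Let $\kappa$ be the reciprocal of the total weight.

In $\tau^\circ$ the original hands follow $\tau$. A marked hand picks one of its owner's original hands uniformly at random and follows $\tau$ as that hand would. Thus $\tau^\circ$ never folds, and the marked hands of $\sigma$ earn at most zero against it.

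At every reachable information set of an original hand of $\sigma$, the opponent's marked hand has at least three times the weight of all his original hands. So the pot would be split with probability at least $3/4$. Folding at stake $S\ge1$ loses $S$, whereas calling down loses at most $(S+2)/4<S$. Removing the folds can therefore only help $\sigma$, and (4) follows.

*Independent decks.* Scale $W$ to integers and replace each hand by two *twins*, on which $\tau^\circ$ follows $\tau$ in the first two rounds. The first public card is uniform on $C$. We build the set $E$ of last cards as follows.

Take twins $\alpha$ of $i$ and $\beta$ of $j$, and a card $c$ with $W(i,j,c)<0$. Add $|W(i,j,c)|$ triples of last cards. When the first card is $c$, the members of a triple assign

$$(\mathrm{rank}\,\alpha,\ \mathrm{rank}\,\beta)=(1,-1),\quad(-1,0),\quad(0,1).$$

All other ranks, including those for other first cards, are zero. Let $[\alpha]$ be the indicator that $\alpha$ is dealt. The three showdown outcomes sum to

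$$\big([\alpha]+[\beta]-[\alpha][\beta]\big)-[\alpha]-[\beta]=-[\alpha][\beta].$$

For $W(i,j,c)>0$, negate the ranks. Finally, add cards on which all ranks are zero until they form at least $4/5$ of $E$. The average outcome over the last card is now $W(i,j,c)/|E|$.

In each third round, one player is *favoured*: his ranks are zero except for at most one hand of rank 1. His opponent's ranks are zero except for at most one hand of rank $-1$. If all ranks are zero, we regard player 1 as favoured. Define *canonical* play as follows. The favoured player bets if nobody has bet, and otherwise calls. The other player checks, calls with rank 0, and folds with rank $-1$. At stake $S$, this pays $S$ times the showdown outcome, plus one chip to the favoured player when rank 1 meets rank 0.

The unfavoured player's canonical strategy clearly concedes no more than this. The favoured player's canonical strategy secures it whenever his twins have played alike. Indeed, an opposing hand of rank $-1$ loses at least $S$ whatever it does. A hand of rank 0 faces rank 1 with probability $\pi\le1/2$. It loses at least $(S+1)\pi$ at a showdown, and at least $S\ge(S+1)\pi$ by folding. We let $\tau^\circ$ play canonically.

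In the first two rounds, calling down against $\tau^\circ$ loses at most $(S+3)/5<S$, so again the folds can be removed. The third round is then always reached, and the expected extra chip is a constant. With $2|H_1|$ hands on each side, a triple for a negative entry contributes

$$\frac1{|C||E|}\left[\frac1{2|H_1|}\Big(1-\frac1{2|H_1|}\Big)-\frac1{2|H_1|}\right]=-\frac1{4|H_1|^2|C||E|}$$

to this constant. A triple for a positive entry contributes the opposite amount. Each entry has $4|W(i,j,c)|$ triples, so (4) holds with $\kappa=1/(|H_1|^2|C||E|)$ for the scaled table. □

**THEOREM 4.5.** *For either class, one can compute from a counter machine a deck $D$ with the following properties, where $T=2N+1$ is finite exactly when the machine halts.*

1. *In every equilibrium of $G_R(D)$, the hands of the four blocks make the $t$-th bet of the main line with range $r^*_t$, for all $t\le\min(R,T)$. Twins are averaged.*
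2. *For $R\ge3$, we have $v_R(D)\ne v_{R-1}(D)$ if and only if $R\le T$.*
3. *The depth of $D$ is $T$.*

*Consequently, in both classes it is undecidable whether $v_R(D)$ is eventually constant. Having finite depth is complete for the recursively enumerable sets.*

PROOF. Take $Z=0$ and apply Lemmas 4.2 and 4.4. Since $\mu_t>0$ exactly for $t\le T$, part 1 follows from Lemmas 4.3 and 4.4.

Replacing $r^*_R$ by zero turns the intended play for cap $R$ into the intended play for cap $R-1$. If $R>T$, this changes nothing. If $R\le T$, it is a deviation with $\Delta=\mu_{R-1}|r^*_R|>0$, so the value changes by Lemma 4.1. This proves part 2, and hence that the depth is at least $T$.

If $T$ is finite, Lemmas 4.3 and 4.4 give optimal strategies in $G_{T+1}(D)$ that never make the $(T+1)$-st bet of any round. So the depth is at most $T$. □

For correlated decks, the input of the machine affects only the dealing probabilities. With a universal program, the problem is thus undecidable for one fixed set of hands, cards and ranks.

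**THEOREM 4.6.** *In either class it is undecidable whether $v_\infty(D)>0$, even for decks on which $v_R(D)$ is promised to converge geometrically to a nonnegative limit. Each class contains a deck for which $v_\infty(D)$ is transcendental.*

PROOF. Mark one instruction of a machine. Let $h$ be the linear form in $z$ that gives its indicator; its coefficients are $0$ and $\pm1$. Put $h_n=h(z_n)\in\{0,1\}$. Let $W$ be the table built from the sequence $u$ and

$$Z(x,y)=\tfrac18\big(h(x^1)+h(x^3)\big)|y| .$$

Let $W'$ be the table built from the shifted sequence $u'$ and $Z=0$.

Let $\gamma_t$ be the $t$-th bracket of (3) at $r^*$ for any cap $R\ge t$, and define $\gamma'_t$ likewise for $u'$. These numbers are $O(\theta^t)$, and the final bracket for cap $R$ is $O(\theta^R)$. The terms with $Z$ decay at the same rate, so both values converge geometrically.

For $t\ge2$, $\gamma_t$ is a fixed function of $u_{t-2},\dots,u_{t+2}$, because all definitions are invariant under rotating the blocks. Hence $\gamma'_t=\gamma_{t+1}$ for $t\ge2$. The two alternating series therefore cancel, apart from $\gamma_1-\gamma_2+\gamma'_1$. So $\mathrm{val}_R(W\oplus W')$ tends to a computable rational plus

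$$\Theta=\frac18\sum_{n\ge0}\big(q^nh_n+q^{n+1}h_{n+1}\big)\big(|r^*_{2n}|+|r^*_{2n+2}|\big)=\sum_{n:\,h_n=1}\xi_n\,q^{2n}.$$

Since $|r^*_{2n}|=q^n(|z_n|+q|z_{n+1}|)$, each $\xi_n$ in the last sum is a positive integer multiple of $q^2/8$, and $\xi_n=O(n+1)$.

Add a third table with a single entry $\omega$. Its value is $3\omega$, since the known winner obtains exactly one bet per round. It also adds $\omega$ to the sum of the entries. Choose $\omega$ so that $(3+\chi)\omega$ cancels the other rational terms in Lemma 4.4. The resulting deck has $v_\infty(D)=\kappa\Theta$. This is positive exactly when the marked instruction is reached, which is undecidable.

For the last claim, take a machine that forever replaces a counter value $x$ by $2^x$, using $O(2^x)$ steps, and passes the mark once after each replacement. The marked times satisfy $n_{k+1}/n_k\to\infty$. The sum up to $n_k$ has denominator $O(q^{-2n_k})$, and the remainder is positive and $O(n_{k+1}q^{2n_{k+1}})$. So $\Theta$ is a Liouville number, and $\kappa\Theta$ is transcendental. □

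## 5. CONSEQUENCES FOR THE DOUBLE-ORACLE ALGORITHM

We use only three properties of the algorithm of [2], started from an empty restricted game. Each iteration adds sequences from at most one pure best response per player. The restricted sets are closed under prefixes. The output is an exact equilibrium that follows a pure default strategy outside the restricted game.

**THEOREM 5.1.** *Let $D$ be a deck from Theorem 4.5, with $H$ hands in total. For every default strategy and every way of breaking ties, the algorithm needs at least*

$$\frac{\min(R,T)-1}{H}-1$$

*iterations on $G_R(D)$. For every computable function $f$, each class contains a deck $D$ of finite depth on which the algorithm needs more than $f(D)$ iterations whenever $R$ is at least the depth.*

PROOF. For $2\le t\le\min(R,T)$, the range $d^*_t$ equals $u_{t-2}-u_{t+2}\ne0$ on $B_{t-2}$. By Theorem 4.5, the output gives positive probability to a sequence in which some hand follows the main line and then declines bet $t$. This yields $\min(R,T)-1$ distinct sequences.

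A pure strategy contains at most one such sequence per hand, so an iteration adds at most $H$ of them. The default strategy supplies at most one more per hand, because a hand that leaves the restricted game plays purely from then on. After $I$ iterations we therefore have $H(I+1)\ge\min(R,T)-1$.

If the second claim failed for some $f$, every halting machine would satisfy $T\le H(f(D)+1)+1$. Running the machine for that many steps would decide halting. □

## 6. DISCUSSION AND CONCLUSION

The levelling-off seen in the double-oracle experiments cannot be predicted from the cards in general. With one bet size and either two rounds of correlated cards or three rounds of independent cards, an equilibrium raising war can carry out any computation. A finite solution, when it exists, can be found by raising the cap and testing. No computable bound says how far to go, and no algorithm recognizes all the decks on which the search will fail.

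The difficulty lies in exactness. On our decks the values converge geometrically, so a cap of order $\log(1/\varepsilon)$ gives the limit value to within $\varepsilon$. The decks are also artificial: the two players draw from different sets of hands, and the rankings are designed for the reduction. We make no claim about Leduc poker or Texas hold'em themselves.

Two questions remain open. The first is whether two rounds suffice when the cards are independent. The second is which natural conditions on a ranking guarantee finite depth, and so explain the behaviour observed in [2] and [13].
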